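# Derivative Estimation in the Presence of Unknown Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of derivatives of a regression surface that is the sum of a smooth function and a piecewise constant function. The design is a dyadic lattice of $n$ points in dimension $d\ge 2$, and the errors are i.i.d. with unknown law and bounded variance. The only assumption on the jumps is that the edges along which they occur have total area at most $R$, where $R\ge1$. We introduce empirical derivatives that are clipped at every dyadic scale and smooth them by local polynomial fitting. The method needs bounds on the smoothness and the error variance, but not $R$, and it locates no edge. For a linear trend and $d\ge3$, the minimax error for the slope has exact order $\min(1,R^2n^{-1/d})$. In the plane it has exact order $R^2\sqrt{\log\log n/n}$ for $R\le(\log n)^{1/4}$, so that edges of unit length already exclude root-$n$ estimation. For Hölder surfaces we find the minimax rate for partial derivatives in every $L_r$ norm, up to constants for $d\ge3$ and up to a power of $\log\log n$ for $d=2$. For Gaussian errors the same rates hold up to logarithmic factors, and the planar slope rate holds exactly.

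**Keywords:** nonparametric derivative estimation, empirical derivative, discontinuous surface, minimax rate, boxing inequality

## 1. Introduction

We first review earlier work and describe the results. The model is then stated precisely.

### 1.1 Previous Methods And Objectives

De Brabanter et al. (2013) proposed to estimate a derivative without first estimating the regression function. They average symmetric difference quotients into empirical derivatives and smooth these by local polynomials; see also Charnigo et al. (2011). Later work improved the weights (Dai et al., 2016), used the symmetry of differenced errors to gain robustness (Wang et al., 2019) and treated random design (Liu and De Brabanter, 2020). For a smooth regression function, however, an ordinary local polynomial fit already attains the optimal rates of Stone (1982). Avoiding the regression function has more to offer when that function is irregular and its derivative is not.

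A basic example is a smooth surface with level shifts along unknown edges. The logarithm of an image is often modelled in this way, as smooth illumination plus piecewise constant reflectance, and Horn (1974) separated the two by thresholding local differences. Pein (2021) studies the additive model on the line. In higher dimensions the customary measure of the complexity of the edges is their total length or area (Mumford and Shah, 1989). Much is known about recovering the surface itself or its edges, see Korostelev and Tsybakov (1993), Gijbels et al. (2006), Hütter and Rigollet (2016) and Fan and Guan (2018). These results do not tell how well the derivative can be estimated, because level shifts too small to be detected can add up to a slope.

We answer that question in every dimension $d\ge2$. The answer is unexpected even for a linear trend and edges of bounded total size. On the line, with at most $R$ jumps, the median of the least squares slopes on $2R+1$ equal segments has error $O(n^{-1/2})$. This has no analogue in higher dimensions. For i.i.d. errors with bounded variance, the minimax errors are as follows.

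| Dimension | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Edges known | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Edges unknown | $n^{-1/2}$ | $(\log\log n/n)^{1/2}$ | $n^{-1/d}$ |

For a nonlinear surface the rate is the largest of four terms, of which Stone's rate is one. For example, in the plane with edges of bounded length, the gradient of a surface of smoothness $\beta$ can be estimated at Stone's $L_2$ rate if $1<\beta<3$, but not if $\beta>3$.

The estimator combines the clipping of Huber (1964) with a recursive aggregation reminiscent of the remedian (Rousseeuw and Bassett, 1990). The clipping levels are chosen so that the boxing inequality of Gustin (1960) bounds the effect of an arbitrary edge set by its area. One lower bound uses the known device of matching characteristic functions on an interval (Cai and Jin, 2010; Jacod and Reiß, 2014; Kotekal and Gao, 2024; Diakonikolas et al., 2026). The other applies the truncated second moment method (Ingster and Suslina, 2003) to edges spread over all scales.

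Section 2 introduces clipped empirical derivatives and treats linear trends. Section 3 treats smooth surfaces and higher order derivatives. Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendices.

### 1.2 The Regression Model

Let $d\ge2$, let $N$ be a power of two and put $n=N^d$. Divide $[0,1]^d$ into $n$ equal pixels with centres $x_i$, $i\in\{1,\dots,N\}^d$. We observe

$$Y_i=g(x_i)+s_i+e_i. \tag{1}$$

The errors are i.i.d. with mean zero and variance at most $\sigma^2$. Their law is otherwise arbitrary.

The array $s$ is deterministic. Two indices at distance one form a *jump pair* if $s$ differs at them. Put

$$\operatorname{per}(s)=N^{1-d}\times(\text{number of jump pairs}).$$

If $s$ is regarded as constant on each pixel, $\operatorname{per}(s)$ is the area of its set of discontinuities, and $g+s$ has the same derivatives as $g$ off that set. We assume $\operatorname{per}(s)\le R$, where $R\ge1$ may depend on $n$. Neither the shape of the edges nor the size of the jumps is restricted. For a cube $I$, $\operatorname{per}_I(s)$ counts only the jump pairs inside $I$, and $\|\nabla f\|_I=\max_a\sup_I|\partial_af|$.

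We consider two classes for $g$.

- $\mathcal A(L)$ consists of the functions $b_0+b^Tx$ with $|b|_\infty\le L$.
- For $\beta>1$ and $p=\lceil\beta\rceil-1$, $\Sigma(\beta,L)$ consists of the functions whose partial derivatives of orders $1,\dots,p$ are bounded by $L$, those of order $p$ being $(\beta-p)$-Hölder with constant $L$.

In the first class the target is $b$. In the second it is a partial derivative $g^{(\gamma)}$ of order $q=|\gamma|$ with $1\le q\le p$. The minimax risks are

$$\mathcal R_{\rm lin}=\inf_{\hat b}\sup\mathbf E|\hat b-b|_\infty,\qquad \mathcal R_r=\inf_{\hat f}\sup\mathbf E\|\hat f-g^{(\gamma)}\|_r\quad(1\le r\le\infty).$$

The suprema run over $g$ in the class, over $s$ and over the error law, and $\|\cdot\|_r$ is the norm of $L_r([0,1]^d)$. We write $\mathcal R^G_{\rm lin}$ and $\mathcal R^G_r$ when the errors are known to be $\mathcal N(0,\sigma^2)$.

Positive constants $c,C,n_0$ may depend on $d,\beta,L,\sigma,r$, but not on $n$ or $R$. The symbol $\asymp$ means equality up to such constants. Finally,

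$$\ell_n=\sqrt{\log\log n}\quad\text{if }d=2,\qquad \ell_n=1\quad\text{if }d\ge3 .$$

## 2. Derivative Estimation

One large jump can move an ordinary empirical derivative arbitrarily far. We construct a version whose response to jumps is bounded by the area of the edges, and which remains nearly linear in a small smooth signal.

### 2.1 Clipped Empirical Derivatives And Their Properties

Write $[y]_t=\max\{-t,\min(y,t)\}$ and fix $\tau>0$. Let $z$ be an array on a lattice cube $Q_0$ whose side $k$ is a power of two. For the dyadic subcubes $Q$ of $Q_0$, with side denoted by $j$, define from the bottom up

$$\bar V_{\{i\}}=z_i,\qquad \bar V_Q=2^{-d}\sum_{Q'\text{ child of }Q}V_{Q'}\quad(j\ge2),\qquad V_Q=[\bar V_Q]_{\tau/j}. \tag{2}$$

The *clipped mean* of $z$ is $H(z)=V_{Q_0}$.

A *block* $B$ is a dyadic lattice cube of side $2k$, and $B^\circ$ is its lower corner subcube of side $k$. Let $u_a$ be the $a$th unit vector. Given a pilot polynomial $P$ with residuals $y_i=Y_i-P(x_i)$, the *clipped empirical derivative* in direction $a$ is

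$$Z_{B,a}=\frac Nk\,H\big((y_{i+ku_a}-y_i)_{i\in B^\circ}\big). \tag{3}$$

Without clipping, (3) is an average of symmetric difference quotients. Its counterpart for a function $f$ is

$$T_{B,a}f=\frac N{k^{d+1}}\sum_{i\in B^\circ}\{f(x_{i+ku_a})-f(x_i)\},$$

which is a weighted average of $\partial_af$ over the block. The next two propositions are deterministic.

**Proposition 1** *Suppose that $s$ has $\nu_B$ jump pairs inside $B$, and put $\Delta_i=s_{i+ku_a}-s_i$. Then, for every array $z$ on $B^\circ$,*

$$|H(z+\Delta)-H(z)|\le 2^{d+3}\,\tau\,\nu_B/k^d .$$

Proof: see Appendix A. ■

Call a dyadic cube $Q$ of side $j$ *loud* for an array $\xi$ if $|\bar V_Q(\xi)|>\tau/(2j)$. Let $F(\xi)$ be the fraction of indices that lie in some loud cube.

**Proposition 2** *If $\max_i|\theta_i|\le\tau/(2k)$, then*

$$\Big|H(\xi+\theta)-H(\xi)-k^{-d}\sum_i\theta_i\Big|\le F(\xi)\max_i|\theta_i| .$$

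Proof: see Appendix B. ■

Proposition 1 asks for a small $\tau$, while Proposition 2 asks for a $\tau$ so large that noise is rarely loud. The mean of the noise over a cube of side $j$ has size $\sigma j^{-d/2}$, to be compared with the clipping level $\tau/j$. For $d\ge3$ their ratio decays geometrically over the scales, and a constant $\tau$ suffices. For $d=2$ all scales are equally noisy, and $\tau$ must exceed the largest of about $\log n$ fluctuations. We therefore take

$$\tau=A\sigma\ell_n$$

for a sufficiently large constant $A$.

### 2.2 Local Polynomial Fitting

Let $I\subseteq[0,1]^d$ be a dyadic cell of side $h$, and let $\rho>0$ be the presumed accuracy of the gradient of the pilot. For a constant $K\ge1$ fixed below, let $k$ be the largest power of two with

$$k\le\min\Big\{\frac{Nh}{2K},\ \Big(\frac{\tau N}{2\rho}\Big)^{1/2}\Big\}. \tag{4}$$

Split the design points of $I$ into $M=(Nh/2k)^d$ blocks. Let $\mathcal P$ be the space of polynomials of degree at most $p$, and let $\hat W$ minimize

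$$\sum_{B}\sum_{a=1}^d(Z_{B,a}-T_{B,a}W)^2 \tag{5}$$

among the $W\in\mathcal P$ that vanish at the centre of $I$. The *update of $P$ on $I$ with radius $\rho$* is $P+\hat W$ if $\|\nabla\hat W\|_I\le2\rho$, and $P$ otherwise.

**Proposition 3** *Fix $p\ge1$, $\epsilon\in(0,1)$ and $\rho_0>0$. There are constants $K,C_0$ depending only on $(p,d)$, and $A$ depending only on $(p,d,\epsilon)$, with the following property. Assume model (1) with continuously differentiable $g$, and let $n\ge16$, $\rho\le\rho_0\le\tau N/2$ and $Nh\ge\max(2K,\tau)$. Then there is an event on which, simultaneously for all $P\in\mathcal P$ with $\|\nabla(g-P)\|_I\le\rho$,*

$$\|\nabla(g-P-\hat W)\|_I\le\epsilon\rho+C_0\inf_{W\in\mathcal P}\|\nabla(g-W)\|_I+C_0\frac{\tau\operatorname{per}_I(s)}{kh^d}. \tag{6}$$

*For every $u>0$, the event fails with probability at most $C_u(nh^{d+2}\rho^2)^{-u}$, where $C_u$ depends only on $u,p,d,\epsilon,\sigma,\rho_0$.*

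Proof: see Appendix C. ■

Since (6) holds for all pilots at once, the update can be iterated on the same data.

### 2.3 Linear Trends

For $g\in\mathcal A(L)$, take $p=1$ and $\epsilon=1/6$. Start from $P=0$ and update on $I=[0,1]^d$ with radii $\rho_l=2^{-l}L$, $l=0,1,\dots$, as long as $\rho_l\ge n^{-1/2}$. Let $\hat b$ be the gradient of the last polynomial.

**Theorem 4** *Assume model (1) with $g\in\mathcal A(L)$ and $\operatorname{per}(s)\le R$. For $n\ge n_0$ and all $R\ge1$,*

$$\mathbf E|\hat b-b|_\infty\le C\min\{1,\ R^2\ell_n\,n^{-1/d}\}.$$

Proof: see Appendix D. ■

The procedure does not use $R$. Once the radius is so small that the edges interfere, all remaining updates together move the estimate by at most a multiple of that radius.

For comparison, suppose that the jump pairs are known and $R\le N/2^{d+1}$. Let $k$ be the largest power of two not exceeding $N/(2^{d+1}R)$. For each direction, the blocks supply $n/2^d$ disjoint pairs $(i,i+ku_a)$. At most $kRN^{d-1}\le n/2^{d+1}$ of the segments joining them contain a jump pair. The average of the remaining difference quotients is unbiased, with standard deviation at most $CRn^{-1/2}$.

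## 3. Smooth Surfaces And Higher Order Derivatives

For $g\in\Sigma(\beta,L)$, the cells shrink together with the radii. Take $\epsilon=2^{1-\beta}/3$ and

$$h_l=2^{-l},\qquad\rho_l=A_1Lh_l^{\beta-1},\qquad h_*=n^{-1/(2\beta+d)},$$

where $A_1\ge1$ is a sufficiently large constant depending on $(\beta,d)$. At level $0$, update the zero polynomial on $[0,1]^d$ with radius $\rho_0$. At level $l$, on each dyadic cell of side $h_l$, update the polynomial of the parent cell with radius $\rho_l$. Continue as long as $h_l\ge h_*$. The estimate $\hat g^{(\gamma)}(x)$ is the corresponding derivative of the polynomial of the last cell containing $x$. No boundary correction is needed.

For $\Lambda>0$ define

$$\Psi_r(\Lambda)=\min\Big\{1,\ \ n^{-\frac{\beta-q}{2\beta+d}}+\Big(\frac R\Lambda\Big)^{\frac{\beta-q}{\beta}}+\Big(\frac{R^2}\Lambda\Big)^{\frac{\beta-q}{\beta-1}}+\Big(\frac{R^2}\Lambda\Big)^{\frac{\beta-q+d/r}{\beta-1+2d}}\Big\}. \tag{7}$$

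**Theorem 5** *Assume model (1) with $g\in\Sigma(\beta,L)$ and $\operatorname{per}(s)\le R$. Let $1\le q<\beta$ and $1\le r\le\infty$. For $n\ge n_0$ and all $R\ge1$,*

$$\mathbf E\|\hat g^{(\gamma)}-g^{(\gamma)}\|_r\le C\,\Psi_r(N/\ell_n).$$

Proof: see Appendix D. ■

The first of the four terms in (7) is Stone's rate. The second comes from small islands scattered over the domain, which imitate a smooth surface as a halftone print does. The third arises when such islands are combined with a staircase. The fourth arises when that combination is concentrated in one small region. For $r=\infty$ the fourth term dominates.

## 4. Optimality Of The Rates

The first lower bound holds in every dimension $d\ge2$.

**Theorem 6** *Let $1\le q<\beta$ and $1\le r\le\infty$. For $n\ge n_0$ and all $R\ge1$,*

$$\mathcal R_{\rm lin}\ge c\min\{1,R^2/N\},\qquad \mathcal R_r\ge c\,\Psi_r(N),$$

*and for Gaussian errors*

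$$\mathcal R^G_{\rm lin}\ge c\min\Big\{1,\frac{R^2}{N\sqrt{\log n}}\Big\},\qquad\mathcal R^G_r\ge c\,\Psi_r\big(N\sqrt{\log n}\big).$$

*The bounds for $r=\infty$ also hold for the absolute error at any fixed point.*

Proof: see Appendix E. ■

The iterated logarithm in Theorem 4 might look like an artefact of the clipping. The next result shows that, for moderate $R$, no estimator avoids it.

**Theorem 7** *Let $d=2$. For $n\ge n_0$ and $1\le R\le(\log n)^{1/4}$,*

$$\mathcal R^G_{\rm lin}\ge c\,R^2\sqrt{\frac{\log\log n}{n}} .$$

Proof: see Appendix F. ■

Combining Theorems 4 to 7 gives the following.

**Corollary 8** *For $d\ge3$ and all $R\ge1$,*

$$\mathcal R_{\rm lin}\asymp\min\{1,R^2n^{-1/d}\},\qquad\mathcal R_r\asymp\Psi_r(n^{1/d}).$$

*In particular, uniformly consistent estimation is possible if and only if $R=o(n^{1/(2d)})$. For $d=2$, the two displayed relations hold up to a power of $\log\log n$, and*

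$$\mathcal R_{\rm lin}\asymp\mathcal R^G_{\rm lin}\asymp R^2\sqrt{\log\log n/n}\qquad\text{for }1\le R\le(\log n)^{1/4}.$$

For $d=2$, $q=1$, $r=2$ and fixed $R$, the two middle terms of (7) are negligible. The other two are powers of $1/N$ with exponents $(\beta-1)/(\beta+1)$ and $\beta/(\beta+3)$, apart from $\ell_n$. These exponents cross at $\beta=3$.

**Corollary 9** *Let $d=2$, $q=1$, and let $R\ge1$ be fixed. If $1<\beta<3$, then $\mathcal R_2\asymp n^{-(\beta-1)/(2\beta+2)}$, as in the absence of edges. If $\beta>3$, the rate is polynomially slower than that:*

$$c\,n^{-\beta/(2\beta+6)}\le\mathcal R_2\le C\,(\log\log n/n)^{\beta/(2\beta+6)} .$$

## 5. Conclusion

Empirical derivatives clipped at every scale recover the derivatives of a discontinuous surface without locating any edge. For lattice design and i.i.d. errors of bounded variance, they are minimax up to constants when $d\ge3$ and up to a power of $\log\log n$ when $d=2$. For a planar linear trend with $R\le(\log n)^{1/4}$, the iterated logarithm is part of the true rate.

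Two gaps remain: the exact power of $\log\log n$ in the other planar cases, and the exact logarithmic factor for Gaussian errors. The estimator takes $\beta$, $L$ and $\sigma$ as inputs, and we have not studied its constants numerically. The lower bounds use edge sets with many small components, so regularity assumptions on the edges may allow faster rates.

## Appendix A. Proof Of Proposition 1

Let $D_Q=j^d|V_Q(z+\Delta)-V_Q(z)|$. Clipping is 1-Lipschitz, so $D_Q$ is at most the sum of $D_{Q'}$ over the children of $Q$. Also $D_Q\le2\tau j^{d-1}$, and $D_Q=0$ if $Q$ misses the set $E=\{i\in B^\circ:\Delta_i\ne0\}$. Hence, for every cover of $E$ by disjoint dyadic cubes with sides $j_1,j_2,\dots$,

$$|H(z+\Delta)-H(z)|\le2\tau k^{-d}\sum_mj_m^{d-1}.$$

It suffices to find a cover with $\sum_mj_m^{d-1}\le2^{d+2}\nu_B$. This is a discrete boxing inequality, which we prove by the usual stopping argument.

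For $i\in E$, the segment from $i$ to $i+ku_a$ contains a jump pair, and each pair lies on at most $k$ such segments. Thus $|E|\le k\nu_B$. If $|E|>k^d/2$, then $k^{d-1}<2\nu_B$, and $B^\circ$ itself is a suitable cover.

Now let $|E|\le k^d/2$. Call neighbours $i,i'\in B^\circ$ a *boundary pair* if exactly one of them is in $E$. Then $\{i,i'\}$ or its translate by $ku_a$ is a jump pair. Since $B^\circ$ and its translate are disjoint, there are at most $\nu_B$ boundary pairs.

For $i\in E$, take the largest dyadic cube containing $i$ in which $E$ has density above $1/2$. This cube is not $B^\circ$, and in its parent the density lies in $(2^{-d-1},1/2]$. The maximal cubes among these parents are disjoint and cover $E$.

Let $Q$ be one of them, with side $j$. Join each point of $Q\cap E$ to each point of $Q\setminus E$ by the lattice path that adjusts coordinates $1,\dots,d$ in turn. There are at least $2^{-d-2}j^{2d}$ such paths, and each contains a boundary pair inside $Q$. A given pair of neighbours fixes $d-1$ of the $2d$ endpoint coordinates, so it lies on at most $j^{d+1}$ paths. Therefore $Q$ contains at least $2^{-d-2}j^{d-1}$ boundary pairs. Summing over the cover completes the proof.

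## Appendix B. Proof Of Proposition 2

By induction over the scales,

$$|\bar V_Q(\xi+\theta)-\bar V_Q(\xi)|\le\max_i|\theta_i|\le\tau/(2j).$$

Clipping is nondecreasing and 1-Lipschitz, so

$$V_Q(\xi+\theta)-V_Q(\xi)=w_Q\{\bar V_Q(\xi+\theta)-\bar V_Q(\xi)\}$$

for some $w_Q\in[0,1]$. If $Q$ is not loud, neither value is clipped and we take $w_Q=1$. Iterating gives

$$H(\xi+\theta)-H(\xi)=k^{-d}\sum_i\theta_i\prod_{Q\ni i}w_Q .$$

Each product lies in $[0,1]$ and equals one unless $i$ lies in a loud cube. The claim follows.

## Appendix C. Proof Of Proposition 3

Put $S=nh^{d+2}\rho^2$. We may assume $S\ge1$, since otherwise the probability bound is trivial.

**Step 1: the least squares map.** Let $\langle z,z'\rangle=M^{-1}\sum_{B,a}z_{B,a}z'_{B,a}$. By scaling and the equivalence of norms in finite dimension, every $W\in\mathcal P$ satisfies

$$\|\nabla W\|_I^2\le Ch^{-d}\int_I|\nabla W|^2,$$

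and its second derivatives are bounded on $I$ by $C\|\nabla W\|_I/h$. A block occupies a cube of side at most $h/K$. On that cube, $|T_{B,a}W-\partial_aW|\le C\|\nabla W\|_I/K$. Taking $K=K(p,d)$ large gives $\|\nabla W\|_I^2\le C\langle TW,TW\rangle$.

Choose a basis $(W_m)$ of the polynomials vanishing at the centre of $I$ such that the $TW_m$ are orthonormal. Then $\|\nabla W_m\|_I\le C$ and $|T_{B,a}W_m|\le C$. The solution of (5) is $\hat W=\Pi Z$, where $\Pi z=\sum_m\langle z,TW_m\rangle W_m$. Thus $\nabla\Pi TW=\nabla W$ for $W\in\mathcal P$, and

$$\|\nabla\Pi z\|_I\le C_1M^{-1}\sum_{B,a}|z_{B,a}|,\qquad C_1=C_1(p,d). \tag{8}$$

**Step 2: decomposition.** Let $\xi^{B,a}=(e_{i+ku_a}-e_i)_{i\in B^\circ}$. The argument of $H$ in (3) is $\xi^{B,a}+\theta+\Delta$, where $\theta$ holds the differences of $g-P$. By (4), $|\theta_i|\le\rho k/N\le\tau/(2k)$. With $z^\circ_{B,a}=(N/k)H(\xi^{B,a})$, Propositions 1 and 2 give

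$$|Z_{B,a}-T_{B,a}(g-P)-z^\circ_{B,a}|\le\rho F(\xi^{B,a})+2^{d+3}\tau N\nu_B/k^{d+1}.$$

Note that $Mk^d=(Nh/2)^d$ and $\sum_B\nu_B\le N^{d-1}\operatorname{per}_I(s)$. For any $W\in\mathcal P$, write $g-P=(W-P)+(g-W)$ and apply (8). With $F_a=M^{-1}\sum_BF(\xi^{B,a})$, this yields

$$\|\nabla(g-P-\hat W)\|_I\le C_0\|\nabla(g-W)\|_I+C_0\frac{\tau\operatorname{per}_I(s)}{kh^d}+C_1\rho\sum_aF_a+\|\nabla\Pi z^\circ\|_I .$$

Put $\delta=\epsilon/(4dC_1)$. Then (6) holds on the event that $F_a\le2\delta$ for all $a$ and $\|\nabla\Pi z^\circ\|_I\le\epsilon\rho/2$. This event does not involve $P$. It remains to bound the probability that it fails.

**Step 3: loud cubes are rare.** Fix $a$. The pairs $(i,i+ku_a)$ are disjoint, so the differences $\xi_i$ are i.i.d. across all blocks. They are symmetric with variance at most $2\sigma^2$. Consequently all the variables in (2) are symmetric.

Clipping a symmetric variable $X$ increases neither $\mathbf EX^2$ nor $\mathbf Ee^{\lambda X}=\mathbf E\cosh(\lambda X)$. Let $\zeta_i=[\xi_i]_\tau$. Induction gives $\mathbf E\bar V_Q^2\le2\sigma^2j^{-d}$ and

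$$\mathbf Ee^{\lambda V_Q}\le\prod_{i\in Q}\mathbf Ee^{\lambda\zeta_i/j^d}\qquad(\lambda\in\mathbb R). \tag{9}$$

For $j\ge2$, (9) also holds for $\bar V_Q$. Bernstein's inequality is derived from the moment generating function, so it applies to these variables as it does to the mean of the $\zeta_i$.

Let $p_j$ be the probability that a cube of side $j$ is loud. Chebyshev's and Bernstein's inequalities give

$$p_j\le\frac 8{A^2},\qquad p_j\le2\exp\Big(-\frac{j^{d-2}\tau^2}{32\sigma^2}\Big)+2e^{-3j/8}, \tag{10}$$

the second bound being trivial for $j=1$. Summing over the powers of two $j\le N$,

$$\sum_jp_j\le2\sum_j\exp(-j^{d-2}A^2\ell_n^2/32)+\sum_j\min\{8/A^2,\,2e^{-3j/8}\}.$$

For $d=2$ the first term equals $2(1+\log_2N)(\log n)^{-A^2/32}$. In every dimension $d\ge 2$, both terms tend to zero as $A\to\infty$, uniformly in $n\ge16$. Fix $A\ge1$ so that $\sum_jp_j\le\delta$.

**Step 4: concentration of $F_a$.** Let $G_j$ be the fraction of loud cubes among the $(Nh/2j)^d$ dyadic cubes of side $j$ in the sets $B^\circ$. It is a mean of independent Bernoulli($p_j$) variables, and $F_a\le\sum_{j\le k}G_j$. Put $w=S^{1/(2d+2)}$.

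Hoeffding's inequality gives $(\mathbf E|G_j-p_j|^u)^{1/u}\le C_u(j/Nh)^{d/2}$ for $u\ge1$. The inequalities of Minkowski and Markov then give

$$\mathbf P\Big(\sum_{j\le\min(k,\,Nh/w)}(G_j-p_j)>\delta\Big)\le C_uw^{-u}.$$

There are at most $w^d$ cubes with $Nh/w<j\le k$. For these, (4) implies $\tau\ge2\rho j^2/N$, so

$$j^{d-2}\tau^2\ge4j^{d+2}\rho^2/N^2\ge4S/w^{d+2}=4w^d .$$

Moreover, $S\le\rho_0^2(Nh)^d$ implies $Nh\ge cw^2$ and hence $j\ge cw$. By (10), the probability that any of these cubes is loud is at most $4w^de^{-cw}$. Since $u$ is arbitrary, $\mathbf P(F_a>2\delta)\le C_uS^{-u}$ for every $u$.

**Step 5: the noise term.** It suffices to show, for each $a$ and $m$, that

$$\Big|M^{-1}\sum_B(T_{B,a}W_m)\,H(\xi^{B,a})\Big|\le c\,y,\qquad y=k\rho/N,$$

for a suitably small $c>0$. Let $n'=(Nh/2)^d$. By (9), independence of the blocks and Bernstein's inequality, this fails with probability at most

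$$2\exp\{-c\min(n'y^2,\ n'y/\tau)\}.$$

We have $(Nh)^d\rho/N=S^{1/2}(Nh)^{d/2-1}\ge S^{1/2}$. The choice of $k$ in (4) therefore gives

$$n'y^2\ge c\min\{S,\ \tau(Nh)^d\rho/N\}\ge cS^{1/2}.$$

Since $Nh\ge\max(2,\tau)$, also $n'y/\tau=(n'y^2)^{1/2}\sqrt{n'}/\tau\ge cS^{1/4}$. The failure probability is thus at most $2\exp(-cS^{1/4})$. A union bound over $a$ and $m$ completes the proof.

## Appendix D. Proof Of Theorems 4 And 5

For $n\ge n_0$, Proposition 3 applies to every update. In both procedures $\rho_{l+1}=3\epsilon\rho_l<\rho_l$. The middle term of (6) is zero for a linear trend. For $g\in\Sigma(\beta,L)$ it is at most $CLh_l^{\beta-1}$ by Taylor's theorem, and we choose $A_1$ so that this is at most $\epsilon\rho_l$.

Call an update *unlucky* if the event of Proposition 3 fails, and *crowded* if the last term of (6) exceeds $\epsilon\rho$. Put $\Lambda=N/\ell_n$. By (4), a crowded update satisfies

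$$\operatorname{per}_I(s)>c\,h^d\min\{\Lambda h\rho,\ (\Lambda\rho)^{1/2}\}. \tag{11}$$

Suppose that $\|\nabla(g-P)\|_I\le\rho_l$ and that the update is neither unlucky nor crowded. Then (6) gives $\|\nabla(g-P-\hat W)\|_I\le\rho_{l+1}$. In particular $\|\nabla\hat W\|_I\le2\rho_l$, so the correction is accepted. The initial pilot has error at most $L\le\rho_0$. By induction, the pilot entering level $l$ has gradient error at most $\rho_l$, up to and including the first unlucky or crowded level.

**Theorem 4.** If that first level is $l$, the final error is at most $\rho_l+2\sum_{l'\ge l}\rho_{l'}\le5\rho_l$. If there is none, the error is at most $n^{-1/2}$. In all cases it is at most $C$. By (11) with $h=1$, a crowded level has $\rho_l\le CR^2/\Lambda$. Using Proposition 3 with $u=1$,

$$\mathbf E|\hat b-b|_\infty\le n^{-1/2}+\frac{CR^2}\Lambda+C\sum_{\rho_l\ge n^{-1/2}}\frac{\rho_l}{n\rho_l^2}\le C\Big(n^{-1/2}+\frac{R^2}\Lambda\Big).$$

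Since $n^{-1/2}\le1/N\le R^2/\Lambda$, the theorem follows.

**Theorem 5.** A polynomial $W\in\mathcal P$ satisfies $\sup_I|W^{(\gamma)}|\le Ch^{1-q}\|\nabla W\|_I$. An update at level $l$ therefore changes the estimate by at most $Ch_l^{\beta-q}$. Comparison with the Taylor polynomial of $g$ shows also that $\|\nabla(g-P)\|_I\le C\rho_l$ implies $\sup_I|g^{(\gamma)}-P^{(\gamma)}|\le Ch_l^{\beta-q}$.

Let $h^{\rm u}(x)$ and $h^{\rm c}(x)$ be the sides of the largest unlucky cell and the largest crowded cell containing $x$, or zero if there is none. Summing a geometric series gives

$$|\hat g^{(\gamma)}(x)-g^{(\gamma)}(x)|\le C\{h_*^{\beta-q}+h^{\rm u}(x)^{\beta-q}+h^{\rm c}(x)^{\beta-q}\}. \tag{12}$$

The right side is bounded, which settles the case $R^2\ge\Lambda$. For $R^2<\Lambda$ define

$$\begin{gathered}\varphi(h)=\min\{\Lambda h^\beta,\ (\Lambda h^{\beta-1})^{1/2}\},\qquad h_+=(R^2/\Lambda)^{1/(\beta-1+2d)},\\ h_-=\max\{(R/\Lambda)^{1/\beta},\ (R^2/\Lambda)^{1/(\beta-1)}\}.\end{gathered} \tag{13}$$

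Since $R\ge1$ and $\beta-1+2d>\beta+d$, we have $h_+\ge(R/\Lambda)^{1/(\beta+d)}$. It follows that

$$h_-\le h_+,\qquad\varphi(h_-)=R,\qquad h_+^d\varphi(h_+)=R. \tag{14}$$

Also $h_+/h_*\ge N^c$ for large $n$, because $d(\beta-1+2d)>2\beta+d$.

*Crowded cells.* By (11), a crowded cell of side $h$ has $\operatorname{per}_I(s)>ch^d\varphi(h)$. Hence $h^{\rm c}(x)\le Ch_+$ for all $x$, which suffices for $r=\infty$.

For $r<\infty$, put $v=(\beta-q)r$. The maximal crowded cells are disjoint, so the sum of $h^d\varphi(h)$ over them is at most $CR$. Thus

$$\int h^{\rm c}(x)^v\,dx\le h_-^v+CR\max_{h_-\le h\le Ch_+}\frac{h^v}{\varphi(h)}\le C\big(h_-^v+h_+^{v+d}\big).$$

The last step uses (14) and the fact that $h^v/\varphi(h)$, being the maximum of two powers of $h$, is largest at an endpoint.

*Unlucky cells.* For every $u$, a cell of level $l$ is unlucky with probability at most $C_u(h_*/h_l)^u$. For $r<\infty$, taking $u>v$ gives $\mathbf E\,h^{\rm u}(x)^v\le Ch_*^v$. For $r=\infty$, a union bound gives

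$$\mathbf E\sup_xh^{\rm u}(x)^{\beta-q}\le h_+^{\beta-q}+C_u\,n\,(h_*/h_+)^u\le Ch_+^{\beta-q}$$

when $u$ is large.

Inserting these bounds in (12), with Jensen's inequality for $r<\infty$, bounds the risk by

$$C\big(h_*^{\beta-q}+h_-^{\beta-q}+h_+^{\beta-q+d/r}\big)\le C\,\Psi_r(\Lambda).$$

## Appendix E. Proof Of Theorem 6

**Step 1: hiding a shift at one pixel.** Let $v$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$, and put $v_U(y)=Uv(Uy)$. For $\theta\in\mathbb R$ let $\eta=v_U(\cdot-\theta)-v_U$. Its positive and negative parts $\eta_\pm$ have a common integral $m_\theta\le CU|\theta|$. Define the probability measures

$$\mu_\theta=\frac{\delta_0+\eta_+(y)\,dy}{1+m_\theta},\qquad\mu'_\theta=\frac{\delta_\theta+\eta_-(y)\,dy}{1+m_\theta}.$$

They put mass at most $CU|\theta|$ away from $0$ and from $\theta$, respectively. Their characteristic functions agree on $[-U,U]$.

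We use two error laws. For the first, square a nonzero even real Schwartz function with compactly supported Fourier transform, normalize it to a density and rescale it to variance $\sigma^2$. Its characteristic function vanishes outside $[-U,U]$ for some $U=C/\sigma$. Its convolutions with $\mu_\theta$ and $\mu'_\theta$ are then identical.

The second is $\mathcal N(0,\sigma^2)$, with $U=6\sqrt{\log n}/\sigma$. Let $\chi$ be smooth, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Let $f$ have Fourier transform

$$\hat f(\omega)=e^{-\sigma^2\omega^2/2}\{1-\chi(\omega/U)\}.$$

Convolving $\mu_\theta-\mu'_\theta$ with the Gaussian density is the same as convolving it with $f$. By the Cauchy–Schwarz inequality and Plancherel's identity,

$$\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)\le Ce^{-\sigma^2U^2/16}\le Cn^{-2}.$$

For either error law, the two convolutions are thus within $Cn^{-2}$ in total variation.

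**Step 2: hiding a function.** Let $g$ belong to the class considered, let $s^\circ$ be any array, and put $\theta_i=g(x_i)-s_i^\circ$. Draw $D_i\sim\mu_{\theta_i}$ and $D'_i\sim\mu'_{\theta_i}$ independently. Compare two hypotheses:

- the smooth part is $0$ and $s=D$;
- the smooth part is $g$ and $s=(D'-\theta)-s^\circ$.

The data are $D+e$ and $D'+e$, whose laws are within $C/n$ in total variation. A nonzero pixel of $D$ or of $D'-\theta$ creates at most $2d$ jump pairs. Under both hypotheses, therefore,

$$\mathbf E\operatorname{per}(s)\le\operatorname{cost}:=\operatorname{per}(s^\circ)+CUN^{1-d}\sum_i|\theta_i| .$$

Suppose that $\operatorname{cost}\le R/8$. Conditioning on $\operatorname{per}(s)\le R$ changes each law by at most $1/8$, so the conditioned laws are within $1/2$ for large $n$. Le Cam's two-point bound shows that the minimax risk is at least one eighth of the distance between the two targets.

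We use either $s^\circ=0$ or a staircase $s_i^\circ=t\lfloor g(x_i)/t+\upsilon\rfloor$, with $t>0$ and $\upsilon\in[0,1)$. For the staircase, $|\theta_i|\le t$, and $\theta_i=0$ wherever $g(x_i)=0$. Averaging over $\upsilon$ shows that some $\upsilon$ gives at most $t^{-1}\sum|g(x_i)-g(x_{i'})|$ jump pairs, where the sum runs over neighbours.

From now on $\Lambda=NU$. This is of order $N$ for the first error law and of order $N\sqrt{\log n}$ for the second.

**Step 3: linear trends.** Let $g$ be $b>0$ times the first coordinate. The staircase with $t=(b/\Lambda)^{1/2}$ has cost at most $C(b/t+\Lambda t)\le C(b\Lambda)^{1/2}$. Taking $b=c\min(1,R^2/\Lambda)$ proves both bounds for linear trends.

**Step 4: Hölder surfaces.** Let $\psi$ be smooth and supported in $(-1/2,1/2)^d$, with $\psi^{(\gamma)}(0)\ne0$. For $h_*\le h\le1$, consider bumps $\alpha h^\beta\psi((x-y)/h)$. If the constant $\alpha\le1$ is small, every sum of such bumps on disjoint cubes lies in $\Sigma(\beta,L)$.

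One bump meets at most $C(Nh)^d$ pixels. With $s^\circ=0$ its cost is at most $C\alpha\Lambda h^{\beta+d}$. With a staircase its cost is at most $Ch^d(\alpha h^{\beta-1}/t+\Lambda t)$. Optimizing over $t$ and taking the better option gives cost at most $C\sqrt\alpha\,h^d\varphi(h)$, with $\varphi$ as in (13). The cost is subadditive. For small $\alpha$, Step 2 therefore applies to a sum of $m$ bumps whenever $mh^d\varphi(h)\le R$. It gives the lower bound $ch^{\beta-q}(mh^d)^{1/r}$.

If $R^2\ge\Lambda$, take $h=m=1$ to obtain a constant lower bound. Otherwise use (13) and (14), which remain valid for the present $\Lambda$, as does $h_+\ge h_*$.

- Taking $h=h_+$ and $m=1$ gives $ch_+^{\beta-q+d/r}$. Centring this bump at a given point gives $ch_+^{\beta-q}$ for the error at that point. The same centring applies when $R^2\ge\Lambda$.
- If $h_-\ge h_*$, taking $h=h_-$ and $m=\lfloor1/h_-\rfloor^d$ gives $ch_-^{\beta-q}$.

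It remains to obtain the classical term $ch_*^{\beta-q}$, which also covers the case $h_-<h_*$. Take Gaussian errors and $s=0$, and switch $\lfloor1/h_*\rfloor^d$ bumps of width $h_*$ on or off. Hypotheses that differ in one bump have Kullback–Leibler divergence at most $C\alpha^2nh_*^{2\beta+d}=C\alpha^2$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives the bound in $L_1$, and hence in every $L_r$. The largest of the three bounds is at least $c\Psi_r(\Lambda)$.

## Appendix F. Proof Of Theorem 7

Put $J=\log_2N$ and $t^2=(\log J)/4$. Let $m$ be the largest power of two not exceeding $(R+1)/2$. Then $R/4\le m\le R$ and $m-1\le R/2$. Write $x^{(1)}$ for the first coordinate of $x$, and define

$$w_i=mx_i^{(1)}-\lfloor mx_i^{(1)}\rfloor,\qquad b=\frac{\sigma tm^2}{80N}.$$

**The prior.** Let $Q$ range over the dyadic lattice squares with sides $j=1,2,4,\dots,2^{J-1}$, and let $w_Q$ be the mean of $w$ on $Q$. Draw independent Bernoulli variables $\eta_Q$ with means $\pi_Q=mjw_Q/(80NJ)$, and put

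$$\tilde s=\sum_Q\eta_Q\,\frac{\sigma t}j\,\mathbf 1_Q .$$

The null hypothesis is $g=0$, $s=0$. The alternative is

$$g(x)=-bx^{(1)},\qquad s_i=\tilde s_i+(b/m)\lfloor mx_i^{(1)}\rfloor .$$

For large $n$ we have $g\in\mathcal A(L)$. The mean array under the alternative is $\tilde s-(b/m)w$.

A square of side $j$ creates at most $4j$ jump pairs, so $\mathbf E\operatorname{per}(\tilde s)\le m/20$. The staircase contributes $m-1$. By Markov's inequality, $\mathbf P(\operatorname{per}(s)>R)\le1/10$.

**Centring.** A square with $j\le N/m$ lies within one tooth of $w$. Hence $|w_Q-w_i|\le\min(1,mj/N)$ for every $Q$ and $i\in Q$. Summing over the $J$ squares that contain $i$ gives

$$|\mathbf E\tilde s_i-(b/m)w_i|\le\frac{\sigma tm(2+\log_2m)}{NJ}.$$

The Euclidean norm of this array of $N^2$ entries tends to zero. Up to $o(1)$ in total variation, we may therefore replace the mean array by $\tilde s-\mathbf E\tilde s$.

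**A moment bound.** Put $X_Q=\eta_Q-\pi_Q$ and

$$\kappa(Q,Q')=t^2\,\frac{|Q\cap Q'|}{jj'}\in[0,t^2],\qquad\lambda_Q=\sum_{Q'}\kappa(Q,Q')X_{Q'},$$

$$\Gamma=\sum_Q\pi_Q\big(e^{\lambda_Q}-1-\lambda_Q\big)\ge0 .$$

For every real $\lambda$,

$$\mathbf Ee^{\lambda X_Q}\le\exp\{\pi_Q(e^\lambda-1-\lambda)\}. \tag{15}$$

A square of side $j$ meets one square of each side $j'\ge j$, and $(j/j')^2$ squares of each side $j'<j$. Therefore

$$v_Q:=\sum_{Q'}\pi_{Q'}\kappa(Q,Q')^2\le\frac{Rt^4}{NJ}\Big(\sum_{j'\ge j}\frac{j^2}{j'}+\sum_{j'<j}j'\Big)\le\frac{3Rt^4j}{NJ}.$$

In particular, $e^{t^2}v_Q\to0$ uniformly in $Q$. For $0\le\kappa\le t^2$ we have $e^\kappa-1-\kappa\le\kappa^2e^{t^2}/2$. So (15) gives $\mathbf Ee^{\lambda_Q}-1\le e^{t^2}v_Q$ for large $n$. Since $\mathbf E\lambda_Q=0$,

$$\mathbf E\Gamma\le\sum_j\Big(\frac Nj\Big)^2\frac{Rj}{NJ}\cdot\frac{3Rt^4e^{t^2}j}{NJ}=\frac{3R^2t^4e^{t^2}}J .$$

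This tends to zero, because $R^2\le CJ^{1/2}$ and $e^{t^2}=J^{1/4}$.

**Indistinguishability.** The event $\Omega=\{\Gamma\le(\mathbf E\Gamma)^{1/2}\}$ has probability tending to one. Let $\mathcal L$ be the likelihood ratio, against pure noise, of the Gaussian mixture with mean $\tilde s-\mathbf E\tilde s$ conditioned on $\Omega$. With $X'$ an independent copy of $X$,

$$\mathbf E_0\mathcal L^2=\frac{\mathbf E\big[\mathbf 1_\Omega(X)\mathbf 1_\Omega(X')\exp\big(\sum_Q\lambda_QX'_Q\big)\big]}{\mathbf P(\Omega)^2}\le\frac{\mathbf E[\mathbf 1_\Omega\,e^\Gamma]}{\mathbf P(\Omega)^2}\to1 .$$

The inequality follows by dropping the second indicator and applying (15) to $X'$. The conditioned mixture thus approaches the null law in total variation. So does the unconditioned one, since $\mathbf P(\Omega)\to1$.

Finally, condition the alternative on $\operatorname{per}(s)\le R$. Its distance from the null is then at most $1/10+o(1)$, uniformly over the stated range of $R$. Le Cam's bound gives

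$$\mathcal R^G_{\rm lin}\ge b/8\ge cR^2\sqrt{\log\log n/n}.$$
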